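\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\gp}{\operatorname{gp}}

\begin{document}

\title[A short proof of a theorem of Ghasemi and Marshall]
{Lower bounds on a semialgebraic set using geometric programming:
a short proof of a theorem of Ghasemi and Marshall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Positive polynomials, Lagrange multipliers, Geometric programming}
\subjclass[2020]{Primary 14P99; Secondary 90C23, 90C25}

\begin{abstract}
Consider a real polynomial $f$ on the set defined by polynomial inequalities
$g_1\ge 0,\dots,g_m\ge 0$. Under a triangularity condition on the
coefficients, Ghasemi and Marshall found a change of Lagrange multipliers
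which yields a geometric program for bounding $f$ from below, and they gave
conditions under which this program computes their Lagrangian bound exactly.
This note gives a short, self-contained proof of their theorem, with the same
hypotheses and the same matrix. Both parts of the theorem are obtained from
one elimination procedure. Applied to $-f,g_1,\dots,g_m$ it produces the
matrix, and applied to $-(g_1+\dots+g_m)$ it proves exactness.
\end{abstract}

\maketitle

\section{Introduction}

Fix polynomials $f,g_1,\dots,g_m$ in
$\mathbb{R}[\mathbf{x}]=\mathbb{R}[x_1,\dots,x_n]$ and an even integer
$d\ge 2$ which bounds their degrees. Write $\mathbf{g}:=(g_1,\dots,g_m)$ and
\[
 K_{\mathbf{g}}:=\{\mathbf{x}\in\mathbb{R}^n :
 g_1(\mathbf{x})\ge 0,\dots,g_m(\mathbf{x})\ge 0\}.
\]
Semidefinite programming provides lower bounds for $f$ on $K_{\mathbf{g}}$
\cite{Las}, but the programs grow quickly with $n$ and $d$. Geometric
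programming\footnote{In this context the variables $u_i$ are positive, a
\emph{monomial} is a function $c\prod u_i^{b_i}$ with $c>0$ and real
exponents, and a \emph{posynomial} is a finite, possibly empty, sum of
monomials. To minimize a posynomial under finitely many constraints of the
shape ``posynomial $\le$ monomial'' is a \emph{geometric program}; see
\cite{BKVH}.} offers a cheaper alternative. Building on \cite{FK}, Ghasemi and
Marshall \cite{GM12} used it to attach to each polynomial $p$ of degree at most
$d$ a lower bound $p_{\gp}$ for $p$ on $\mathbb{R}^n$. For
$\lambda\in[0,\infty)^m$ the polynomial
$G(\lambda):=f-\sum_{j=1}^m\lambda_jg_j$ does not exceed $f$ on
$K_{\mathbf{g}}$, so on that set $f$ is bounded below by
\[
 s(f,\mathbf{g}):=\sup\{G(\lambda)_{\gp}:\lambda\in[0,\infty)^m\}.
\]

The main theorem of \cite{GM13}, Theorem 4.2 there, concerns the computation
of this supremum. Under a triangularity condition, its first part supplies a
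substitution $\lambda=A\mu$ which leads to a geometric program. Its second
part gives conditions under which the resulting bound $f^A_{\gp,\mathbf{g}}$
equals $s(f,\mathbf{g})$. The single constraint $\sum x_i^d\le M$ had been
treated in \cite{GLM}, and products of hyperellipsoids are the subject of
\cite{GM15}. See \cite{DIW} and \cite{IW} for extensions of the method to
other simplices as Newton polytopes, and \cite{CS} and \cite{MCW} for related
bounds using relative entropy programming. We know of no proof of the full
theorem besides the original one.

Our purpose is to simplify that proof. The point needing an argument is that a
geometric program has strictly positive variables, whereas multipliers may
vanish. One has to move $\lambda$ into the open orthant without lowering the
coefficient of any $x_i^d$ in $G(\lambda)$. In \cite{GM13} this is a second
construction, separate from that of $A$, and it rests on estimates with
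geometrically weighted increments. We observe that the procedure which
constructs $A$ already does this job: run on $-(g_1+\dots+g_m)$, it returns a
direction in which every $\lambda$ can be moved, by any amount. We also read
the program with fixed multipliers as the unconstrained program of one explicit
polynomial. Both inequalities between $f^A_{\gp,\mathbf{g}}$ and
$s(f,\mathbf{g})$ then follow by comparing coefficients, and the intermediate
program of \cite[Section 3]{GM13} is not needed.

The theorem of Ghasemi and Marshall is Theorem \ref{main} below. Sections 2 and
3 contain the definitions and the easy inequality. No outside result is used in
the proof. See Remark \ref{comments} for what is retained from \cite{GM13}, and
Theorem \ref{variant} for a version without triangularity.

\section{The case $m=0$}

We use the notation of \cite{GM13}. Let $p=\sum p_\alpha\mathbf{x}^\alpha$ have
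degree at most $d$, and write $p_{d,i}$ for its coefficient of $x_i^d$. Let
$\Omega(p)$ consist of the exponents of the monomials which occur in $p$, other
than $1,x_1^d,\dots,x_n^d$. Let $\Delta(p)$ consist of those
$\alpha\in\Omega(p)$ for which $p_\alpha\mathbf{x}^\alpha$ is not a square. The
superscripts $<d$ and $=d$ select the exponents with $|\alpha|<d$ and
$|\alpha|=d$, where $|\alpha|:=\sum_i\alpha_i$. Put $p_{\gp}:=p(0)-\rho(p)$,
where $\rho(p)\in[0,\infty]$ is the infimum in the program
\begin{equation}\label{unconstrained}
\left\{
\begin{array}{ll}
\text{Minimize} & \sum\limits_{\alpha\in\Delta(p)^{<d}}(d-|\alpha|)
 \left[\left(\frac{p_\alpha}{d}\right)^d
 \left(\frac{\alpha}{\mathbf{z}_\alpha}\right)^\alpha\right]^{1/(d-|\alpha|)}\\
\text{s.t.} & \sum\limits_{\alpha\in\Delta(p)}z_{\alpha,i}\le p_{d,i},
 \qquad i=1,\dots,n,\\
& \left(\frac{\mathbf{z}_\alpha}{\alpha}\right)^\alpha\ge
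 \left(\frac{p_\alpha}{d}\right)^d,\qquad \alpha\in\Delta(p)^{=d}.
\end{array}\right.
\end{equation}
Here $z_{\alpha,i}$ is a positive unknown if $\alpha_i>0$ and is $0$ otherwise,
$(\mathbf{z}_\alpha/\alpha)^\alpha:=
\prod_{\alpha_i>0}(z_{\alpha,i}/\alpha_i)^{\alpha_i}$, and
$(\alpha/\mathbf{z}_\alpha)^\alpha$ is its reciprocal. Demanding equality in
the last line gives the same infimum, since for $|\alpha|=d$ one can scale
$\mathbf{z}_\alpha$ down without affecting the objective. The inequality
$p\ge p_{\gp}$ on $\mathbb{R}^n$, from \cite{GM12}, motivates the definition
but is not used in our proofs.\footnote{To see it, take a feasible $\mathbf{z}$
and let $z_{\alpha,0}$ be the term of the objective indexed by $\alpha$, or $0$
if $|\alpha|=d$. The inequality of arithmetic and geometric means, with weights
$(d-|\alpha|)/d$ and $\alpha_i/d$, gives
$z_{\alpha,0}+\sum_{i=1}^nz_{\alpha,i}x_i^d\ge|p_\alpha\mathbf{x}^\alpha|$. Now
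sum over $\alpha\in\Delta(p)$.}

For polynomials $p,q$ of degree at most $d$, write $p\preceq q$ if
\begin{gather*}
 p(0)\le q(0),\qquad p_{d,i}\le q_{d,i}\ \text{ for all } i,\\
 \Delta(q)\subseteq\Delta(p),\qquad
 |q_\alpha|\le|p_\alpha|\ \text{ for all }\alpha\in\Delta(q).
\end{gather*}

\begin{lemma}\label{compare}
If $p\preceq q$ then $p_{\gp}\le q_{\gp}$.
\end{lemma}

\begin{proof}
From a feasible point for $p$, delete the $\mathbf{z}_\alpha$ with
$\alpha\notin\Delta(q)$. As $d$ is even, what remains is feasible for $q$ and
has no larger objective value. Thus $\rho(q)\le\rho(p)$.
\end{proof}

\section{General case}

Put $g_0:=-f$ and $\Delta:=\bigcup_{j=0}^m\Delta(-g_j)$. \emph{We keep the
standing assumption of \cite{GM13} that $\Omega(-g_j)=\Delta(-g_j)$ for
$0\le j\le m$.} The vectors $\lambda$ and $\mu$ are always given an additional
entry $\lambda_0=\mu_0=1$, so that $G(\lambda)=-\sum_{j=0}^m\lambda_jg_j$.

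Let $A=(a_{jk})_{0\le j,k\le m}$ be a real matrix with top row $(1,0,\dots,0)$.
Writing $b^+:=\max\{b,0\}$ for $b\in\mathbb{R}$, define
\begin{gather*}
 h_k:=\sum_{j=0}^ma_{jk}g_j,\qquad
 H(\mu):=-\sum_{k=0}^m\mu_kh_k=G(A\mu),\\
 H(\mu)_\alpha^{\pm}:=\sum_{k=0}^m\mu_k\bigl(\mp(h_k)_\alpha\bigr)^+,
 \quad\text{so that}\quad H(\mu)_\alpha=H(\mu)_\alpha^+-H(\mu)_\alpha^-.
\end{gather*}
The bound of \cite[Section 4]{GM13} is $f^A_{\gp,\mathbf{g}}:=-h_0(0)-\rho$,
where $\rho$ is the infimum in
\begin{equation}\label{constrained}
\left\{
\begin{array}{ll}
\text{Minimize} & \sum\limits_{k=1}^m\mu_kh_k(0)^+
 +\sum\limits_{\alpha\in\Delta^{<d}}(d-|\alpha|)
 \left[\left(\frac{w_\alpha}{d}\right)^d
 \left(\frac{\alpha}{\mathbf{z}_\alpha}\right)^\alpha\right]^{1/(d-|\alpha|)}\\
\text{s.t.} & \sum\limits_{\alpha\in\Delta}z_{\alpha,i}\le H(\mu)_{d,i},
 \qquad i=1,\dots,n,\\
& \left(\frac{\mathbf{z}_\alpha}{\alpha}\right)^\alpha\ge
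 \left(\frac{w_\alpha}{d}\right)^d,\qquad \alpha\in\Delta^{=d},\\[3pt]
& w_\alpha\ge\max\{H(\mu)_\alpha^+,H(\mu)_\alpha^-\},
 \qquad\alpha\in\Delta,\\[3pt]
& (A\mu)_j\ge 0,\qquad j=1,\dots,m.
\end{array}\right.
\end{equation}
The unknowns are $\mathbf{z}$, as before, and positive numbers $w_\alpha$
($\alpha\in\Delta$) and $\mu_1,\dots,\mu_m$. The hypothesis of
\cite[Theorem 4.1]{GM13} is the following sign condition.
\begin{enumerate}
\item[(S)] Each row of $A$ has exactly one positive entry or no negative entry,
and for each $i$ there is exactly one $k\in\{0,\dots,m\}$ with $(h_k)_{d,i}<0$.
\end{enumerate}
Under (S), program \eqref{constrained} is geometric: once the maximum is split
into two constraints and negative terms are moved to the other side, every
constraint is either vacuous or of the shape ``posynomial $\le$ monomial''.

Call a pair $(\mu,\mathbf{w})$ of positive vectors \emph{admissible} if it
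satisfies the last two lines of \eqref{constrained}. For such a pair put
\[
 P(\mu,\mathbf{w}):=-h_0(0)-\sum_{k=1}^m\mu_kh_k(0)^+
 +\sum_{i=1}^nH(\mu)_{d,i}\,x_i^d
 -\sum_{\alpha\in\Delta}w_\alpha\mathbf{x}^\alpha .
\]
Then $\Delta(P(\mu,\mathbf{w}))=\Delta$, and up to the constant
$\sum_{k\ge1}\mu_kh_k(0)^+$ the minimization over $\mathbf{z}$ in
\eqref{constrained} is program \eqref{unconstrained} for $P(\mu,\mathbf{w})$.
Hence
\begin{equation}\label{sup}
 f^A_{\gp,\mathbf{g}}=\sup\{P(\mu,\mathbf{w})_{\gp}:
 (\mu,\mathbf{w})\text{ admissible}\},
\end{equation}
with the convention $\sup\emptyset=-\infty$.

\begin{lemma}[cf.\ {\cite[Theorem 4.1]{GM13}}]\label{upper}
For every $A$ as above, $f^A_{\gp,\mathbf{g}}\le s(f,\mathbf{g})$.
\end{lemma}

\begin{proof}
For an admissible pair we have $P(\mu,\mathbf{w})\preceq H(\mu)$, because
$h_k(0)\le h_k(0)^+$,
$\Delta(H(\mu))\subseteq\bigcup_j\Omega(-g_j)=\Delta$ and
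$|H(\mu)_\alpha|\le w_\alpha$. Since $A\mu\ge0$, Lemma \ref{compare} gives
$P(\mu,\mathbf{w})_{\gp}\le G(A\mu)_{\gp}\le s(f,\mathbf{g})$. Now use
\eqref{sup}.
\end{proof}

\section{Exactness of the geometric program}

The triangularity condition of \cite{GM13} is as follows.
\begin{enumerate}
\item[($*$)] For every $i\in\{1,\dots,n\}$, the sequence
$(g_0)_{d,i},\dots,(g_m)_{d,i}$ has a nonzero term, and its last nonzero term,
$(g_{j_i})_{d,i}$ say, is negative.
\end{enumerate}

\begin{lemma}\label{eliminate}
Suppose that $(*)$ holds, $\deg p\le d$ and $0\le k\le m$. There are
canonically determined numbers $c_{k+1},\dots,c_m\le0$ such that
$r_k(p):=p+\sum_{j>k}c_jg_j$ satisfies
\[
 r_k(p)_{d,i}\ge0\ \text{ if } j_i>k,\qquad
 r_k(p)_{d,i}=p_{d,i}\ \text{ if } j_i\le k.
\]
\end{lemma}

\begin{proof}
Start with $p$. For $j=k+1,\dots,m$ in turn, add $c_jg_j$, where $c_j$ is the
largest number $\le0$ which makes the coefficient of $x_i^d$ nonnegative for
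all $i$ with $j_i=j$. It exists because $(g_j)_{d,i}<0$ for these $i$. The
steps with $j>j_i$ leave the coefficient of $x_i^d$ unchanged.
\end{proof}

\begin{thm}[{\cite[Theorem 4.2]{GM13}}]\label{main}
Suppose that $(*)$ holds.

(1) Condition \textup{(S)} is satisfied by a canonical lower triangular matrix
$A$ with $a_{jj}=1$ and $a_{jk}\le0$ for $k<j$.

(2) If also $\Delta(-g_k)=\emptyset$ and
$h_k(0)=g_k(0)+\sum_{j>k}a_{jk}g_j(0)\ge0$ for $k=1,\dots,m$, then
$f^A_{\gp,\mathbf{g}}=s(f,\mathbf{g})$.
\end{thm}

\begin{proof}
(1) For $j>k$ let $a_{jk}$ be the number $c_j$ which Lemma \ref{eliminate}
gives for $p=g_k$, so that $h_k=r_k(g_k)$. Then $(h_k)_{d,i}\ge0$ for $k<j_i$.
For $k\ge j_i$ we have $(h_k)_{d,i}=(g_k)_{d,i}$, which is negative for $k=j_i$
and zero afterwards. The only positive entry in row $j$ of $A$ is $a_{jj}$. So
(S) holds.

(2) Apply Lemma \ref{eliminate} once more, to get
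\[
 q:=r_0(-g_1-\dots-g_m)=-\sum_{j=1}^mv_jg_j,\qquad v_j\ge1.
\]
Then $q_{d,i}\ge0$ for all $i$; when $j_i=0$ this coefficient is $0$. Put
$v_0:=0$. Given $\lambda\in[0,\infty)^m$ and $t>0$, solve $A\mu=\lambda+tv$.
Then $H(\mu)=G(\lambda)+tq$, $\mu_0=1$ and, by induction,
\[
 \mu_j=\lambda_j+tv_j+\sum_{k<j}|a_{jk}|\,\mu_k>0,\qquad j=1,\dots,m.
\]

By hypothesis $g_1,\dots,g_m$ lie in the span of $1,x_1^d,\dots,x_n^d$. So do
$G(\lambda)-f$, $h_0+f$ and $h_1,\dots,h_m$. It follows that
$\Delta(G(\lambda))=\Delta(f)=\Delta$, and that
$w_\alpha:=|f_\alpha|=|G(\lambda)_\alpha|$ makes $(\mu,\mathbf{w})$ admissible.
As $h_k(0)\ge0$ for $k\ge1$, the constant term of $P(\mu,\mathbf{w})$ is
$H(\mu)(0)=G(\lambda)(0)+tq(0)$. Its coefficient of $x_i^d$ is
$G(\lambda)_{d,i}+tq_{d,i}\ge G(\lambda)_{d,i}$. Thus
$G(\lambda)+tq(0)\preceq P(\mu,\mathbf{w})$, and Lemma \ref{compare},
\eqref{sup} and Lemma \ref{upper} give
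\[
 G(\lambda)_{\gp}+tq(0)\le f^A_{\gp,\mathbf{g}}\le s(f,\mathbf{g}).
\]
Let $t\to0$ and take the supremum over $\lambda$.
\end{proof}

\begin{rem}\label{comments} \

(1) Written out, the rule in the proof of Lemma \ref{eliminate} says that, for
$j>k$,
\[
 a_{jk}=\min\Bigl(\{0\}\cup\Bigl\{
 -\frac{(g_k)_{d,i}+\sum_{k<l<j}a_{lk}(g_l)_{d,i}}{(g_j)_{d,i}}:
 j_i=j\Bigr\}\Bigr).
\]
This is the recursion in \cite{GM13}. So the matrix $A$, and with it the
hypothesis and the conclusion of part (2), are exactly those of Ghasemi and
Marshall.

(2) Besides this recursion, we take from \cite{GM13} the plan of moving
$\lambda$ into the open orthant and the induction showing $\mu_j>0$. The
argument for Lemma \ref{compare} is implicit in the proof of
\cite[Theorem 3.1]{GM13}. What is added here is the use of the recursion on
$-(g_1+\dots+g_m)$, and formula \eqref{sup}. The former replaces the
construction of the perturbed multiplier and its estimates. The latter replaces
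the intermediate program and the computations with objective functions.
Reaching the interior along a recession direction, as $v$ does, is a standard
device in convex analysis.

(3) Some passage to a limit is unavoidable. For $n=m=1$, $d=2$, $f=0$ and
$g_1=1-x^2$, program \eqref{constrained} asks for the infimum of $\mu_1$ over
$\mu_1>0$, which is not attained.
\end{rem}

\section{A variant of Theorem \ref{main}}

In the proof of exactness, ($*$) served only to produce $v$ and to make $\mu$
positive. The same argument therefore gives the following.

\begin{thm}\label{variant}
Let $A$ have top row $(1,0,\dots,0)$ and an inverse with nonnegative entries.
Suppose that $\Delta(-g_k)=\emptyset$ and $h_k(0)\ge0$ for $k=1,\dots,m$.
Suppose also that there are $v_1,\dots,v_m\ge0$ such that
$\sum_{j=1}^mv_j(g_j)_{d,i}\le0$ for all $i$ and such that
$A^{-1}(1,v_1,\dots,v_m)^T$ has positive entries. Then
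$f^A_{\gp,\mathbf{g}}=s(f,\mathbf{g})$.
\end{thm}

\begin{proof}
Put $v_0:=0$ and $q:=-\sum_jv_jg_j$, so that $q_{d,i}\ge0$ for all $i$. For
$\lambda\in[0,\infty)^m$ and $0<t\le1$, the vector $\mu:=A^{-1}(\lambda+tv)$
satisfies $\mu_0=1$, $H(\mu)=G(\lambda)+tq$ and, entrywise,
$\mu\ge tA^{-1}(1,v_1,\dots,v_m)^T>0$. The last paragraph of the proof of
Theorem \ref{main} now applies unchanged.
\end{proof}

\begin{exm} \

(1) For $m=1$, the choice
$A=\left(\begin{smallmatrix}1&0\\-c&1\end{smallmatrix}\right)$ with $c>0$, and
$v_1=0$, recovers \cite[Theorem 5.1 (2)]{GM13}.

(2) Take $n=m=d=2$ and the constraints $g_1=1-2x^2+y^2$, $g_2=1+x^2-y^2$ of
\cite[Example 5.5 (3)]{GM13}. Condition ($*$) fails for both orderings of the
constraints, but Theorem \ref{variant} applies with $A=I$ and $v_1=v_2=1$. If
$f_{2,1},f_{2,2}\le0$ then (S) holds as well, so \eqref{constrained} is a
geometric program which computes $s(f,\mathbf{g})$.
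\end{exm}

\end{document}
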